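# Inference Complexity Between Discrete and Continuous Time in Monotone Rule Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) is the limit of dynamic Bayesian networks (DBNs) as the timestep $h$ shrinks. We ask how the complexity of inference changes along this limit. We consider networks of $n$ nodes that each jump at unit rate to the value of a monotone rule, and absolute approximation from given initial states with no later evidence. At any time horizon, DBN inference takes randomized time $(1-h)^{-n/2}$ times a polynomial. For rules given by circuits and $O(n)$ states per node, the constant $1/2$ is optimal under the randomized Strong Exponential Time Hypothesis, for every regular choice of timestep with $nh/\log n\to\infty$. For every fixed rational timestep, the problem is PSPACE-hard even with binary nodes and bounded in-degree, although it is tractable for the limiting CTBN.

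## 1 INTRODUCTION

Sturlaugson and Sheppard (2014) proved that CTBN inference is NP-hard even when the initial states are known. They declined to deduce this from the convergence of DBNs to CTBNs, pointing to linear and integer programming as a warning that a continuous problem can be easier than its discrete version. For the problems they studied, both versions turned out to be hard.

Their warning raises a question. Can the choice of timestep alone make inference hard? If so, how small must the timestep be before the hardness disappears?

We answer this for networks in which each node has ordered states and jumps at unit rate to the value of a monotone rule. The graph may have arbitrary cycles. The task is to approximate a marginal to absolute error, given the initial states, no later evidence, and a time written in binary. For $n$ nodes and timestep $h$, we prove the following.

1. Inference takes randomized time $(1-h)^{-n/2}$ times a polynomial. This is polynomial when $h=O(\log n/n)$, and the CTBN is covered as a limiting case (Section 3).
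2. Allow $O(n)$ states per node and rules given by circuits. Under the randomized Strong Exponential Time Hypothesis, no smaller constant can replace $1/2$ for any regular timestep schedule with $nh/\log n\to\infty$. For schedules with $h\ge n^{-\gamma}$ and $\gamma<1$, inference is PSPACE-hard (Section 4).
3. For every fixed rational $h$, inference is PSPACE-hard even with binary nodes, explicit tables, and in-degree bounded in terms of $h$ (Section 5).

Thus the governing quantity is $nh$, the expected number of nodes updated in one timestep.

## 2 BACKGROUND

We first define the two models and the inference problem, and then review earlier results.

### 2.1 CONTINUOUS TIME BAYESIAN NETWORKS

A CTBN (Nodelman, Shelton, & Koller, 2002) describes a Markov process on nodes $X_1,\dots,X_n$. For each instantiation of its parents, node $X_i$ has a conditional intensity matrix $\mathbf A_{X_i|\mathbf{Pa}(X_i)}$ that lists its transition rates.

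We give every node the states $\{0,\dots,K\}$, order joint states coordinatewise, and write $N=nK$. A function $g$ is *increasing* if $x\le y$ implies $g(x)\le g(y)$.

**Definition 2.1.** *A monotone rule network assigns to each node an increasing function $f_i(x)\in\{0,\dots,K\}$ of its own state and its parents' states. In its CTBN, node $i$ jumps to $f_i(x)$ at rate 1 whenever $f_i(x)\ne x_i$, and makes no other transitions.*

Examples include networks of AND and OR gates, and threshold networks with nonnegative weights.

A rule is specified by one circuit for each level $a\in\{1,\dots,K\}$. The circuits use AND gates, OR gates, constants, and tests $[x_j\ge b]$. The value $f_i(x)$ is the largest level whose circuit is true, or 0 if there is none. Every rule of this form is increasing, and an increasing rule given as a table can be put in this form in polynomial time.

### 2.2 DYNAMIC BAYESIAN NETWORKS

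For rational $0<h<1$, the DBN with timestep $h$ has conditional probability tables $\mathbf I+h\mathbf A_{X_i|\mathbf{Pa}(X_i)}$. In step $t$, each node is independently *updated* with probability $h$. An updated node takes the value $X_i(t)=f_i(X(t-1))$, and the other nodes keep their states. For a fixed network, this process converges to the CTBN as $h\to0$, with $t$ steps representing time $th$ (see Cohn, El-Hay, Friedman, & Kupferman, 2010).

**Definition 2.2.** *An instance of approximate inference consists of a network, its initial state, a node $i$, a state $a$, a time $t$ in binary, an error $\epsilon$, and, for a DBN, the timestep. The task is to estimate $P(X_i(t)=a)$ within $\epsilon$.*

Randomized algorithms must succeed with probability at least $2/3$. Our lower bounds use $\epsilon=1/3$, and PSPACE-hardness refers to polynomial-time Turing reductions.

A state $x$ is *fixed* if $f_i(x)=x_i$ for all $i$. The *settling time* $\tau$ is the first time at which the state is fixed.

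### 2.3 PREVIOUS COMPLEXITY RESULTS

**Theorem 2.1.** *(Sturlaugson & Sheppard, 2014) With given initial states, exact inference, relative approximation, and absolute approximation conditioned on evidence are all NP-hard in CTBNs.*

In discrete time, long-horizon questions about succinct Markov chains are known to be PSPACE-hard (Littman, Goldsmith, & Mundhenk, 1998). So are questions about majority networks under deterministic update schedules (Goles, Montealegre, Salo, & Törmä, 2016; Chistikov, Lisowski, Paterson, & Turrini, 2020). We use the following standard starting point.

**Theorem 2.2.** *(Folklore) Both of these problems are PSPACE-hard.*

*(a) Given a Boolean circuit $H:\{0,1\}^d\to\{0,1\}^d$ and an input $z$, find the first bit of the iterate $H^{2^d}(z)$.*

*(b) Given $z$, an integer $S\ge1$ in binary, and a map $\Gamma:\{0,1\}^d\to\{0,1\}^d$ whose every coordinate is the AND or OR of two inputs, find the first bit of $\Gamma^S(z)$.*

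*Proof.* For (a), let $H$ advance a polynomial-space machine by one step and leave halted configurations unchanged. The first bit records acceptance.

For (b), carry each wire of $H$ together with its complement, which removes negations (Goldschlager, 1977). Pad with gates $x\vee x$ so that the circuit has $e$ layers, each reading only the preceding one. Identify the inputs with the last layer. Every $e$ simultaneous updates of all gates then apply $H$ once to that layer. □

For updates of one node at a time, Melliti, Regnault, Richard, and Sené (2013) showed that a monotone Boolean network can reach a fixed state in at most $n$ suitably chosen updates. Aracena, Gadouleau, Richard, and Salinas (2020) gave one sequence of $O(n^3)$ updates that works for all such networks. Mossel (2026) determined consensus times when a random agent applies a common monotone rule to randomly sampled agents. Independent updates with probability $h$ have been analyzed for elementary cellular automata (Fatès, Regnault, Schabanel, & Thierry, 2006). These results do not give the dependence on $h$ for arbitrary monotone networks.

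## 3 APPROXIMATE INFERENCE AT EVERY TIMESTEP

In any state, either at most $n/2$ nodes are waiting to decrease or at most $n/2$ are waiting to increase. With probability at least $(1-h)^{n/2}$, the smaller of these two sets receives no update. We show that the effect of such a stall persists for as long as the network keeps moving. A variance bound then limits how long that can be.

Comparing a trajectory with its own time shift is in the spirit of Hirsch's (1985) theory of cooperative differential equations.

Let $M$ be the transition operator of the DBN, so that $Mg(x)=E[g(X(1))\mid X(0)=x]$. Let $U$ be the operator of a step in which all decreases are suppressed. Let $D$ be that of a step in which all increases are suppressed.

**Lemma 3.1.** *If $g$ is increasing and $r\ge0$, then $UM^rg\ge M^rUg$ and $DM^rg\le M^rDg$ pointwise.*

*Proof.* For sets of nodes $I$ and $J$, define

$$
\Phi_{I,J}(x)_i=\begin{cases}
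f_i(x)& i\in I\cap J,\\
\max(x_i,f_i(x))& i\in I\setminus J,\\
\min(x_i,f_i(x))& i\in J\setminus I,\\
x_i&\text{otherwise.}
\end{cases}
$$

Thus $I$ permits increases and $J$ permits decreases. Let $I,I',J$ be independent random sets, each containing every node independently with probability $h$. Then $\Phi_{I,J}$ performs a step of $M$, and $\Phi_{I,\emptyset}$ performs a step of $U$. Each $\Phi_{I,J}$ preserves order, so $M$ maps increasing functions to increasing functions.

Put $y=\Phi_{I,J}(x)$ and $z=\Phi_{I,\emptyset}(x)$. Then $z\ge x$ and $z\ge y$. We claim that

$$
\Phi_{I',J}(z)\ge\Phi_{I',\emptyset}(y).
$$

Call the left side $w$. We must show that $w_i\ge y_i$ for all $i$, and that $w_i\ge f_i(y)$ for $i\in I'$.

- If $i\notin J$, then $w_i\ge z_i\ge y_i$.
- If $i\in J$, then $y_i\le f_i(x)\le f_i(z)$, so $w_i\ge\min(z_i,f_i(z))\ge y_i$.
- If $i\in I'$, then $w_i\ge f_i(z)\ge f_i(y)$.

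This proves the claim. Applying $g$ and taking expectations gives $UMg\ge MUg$. Since $M^{r-1}g$ is increasing, induction gives $UM^rg\ge MUM^{r-1}g\ge M^rUg$. Reversing the order of the states gives the statement for $D$. □

**Theorem 3.2.** *For a monotone rule network with timestep $h$, put*

$$
\Lambda=(1-h)^{-n/2}-1,\qquad t_*=26N^2\Lambda/h^2 .
$$

*From every initial state, $P(\tau>jt_*)\le2^{-j}$ for all integers $j\ge1$.*

*Proof.* Let $g(x)=\sum_i x_i$, which lies in $[0,N]$. The expected upward and downward movements in one step are

$$
a^+(x)=h\sum_i(f_i(x)-x_i)_+,\qquad a^-(x)=h\sum_i(x_i-f_i(x))_+ .
$$

We have $(U-M)g=a^-$ and $(M-D)g=a^+$. Lemma 3.1 therefore gives

$$
(U-M)M^rg\ge M^ra^-,\qquad (M-D)M^rg\ge M^ra^+. \tag{1}
$$

Fix positive integers $T$ and $W$. For $0\le s\le T$, define

$$
G_s=\sum_{t=T}^{T+W-1}M^{t-s}g .
$$

The sequence $G_s(X(s))$ is a martingale with values in $[0,WN]$. Writing $v_s(x)=\operatorname{Var}[G_{s+1}(X(s+1))\mid X(s)=x]$, we obtain

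$$
\sum_{s=0}^{T-1}E[v_s(X(s))]\le W^2N^2/4. \tag{2}
$$

We next bound $v_s(x)$ from below. Fix $s<T$ and $x$, and set

$$
V^\pm=E\Big[\sum_{t=T-1}^{T+W-2}a^\pm(X(t))\ \Big|\ X(s)=x\Big].
$$

Summing (1) gives

$$
(U-M)G_{s+1}(x)\ge V^-,\qquad (M-D)G_{s+1}(x)\ge V^+. \tag{3}
$$

Let $p_s(x)$ be the probability, given $X(s)=x$, that $X(T+W-1)$ is not fixed. On that event no earlier state is fixed. Since $a^++a^-\ge h$ at every state that is not fixed, $V^++V^-\ge hWp_s(x)$. Also, $V^+-V^-$ is the expected change in $g$ between two times, so $|V^+-V^-|\le N$. Hence

$$
\min(V^+,V^-)\ge\tfrac12\,(hWp_s(x)-N)_+ . \tag{4}
$$

Suppose that at most $n/2$ nodes have $f_i(x)<x_i$. Let $\mathcal E$ be the event that none of them is updated in step $s+1$. It has probability $q\ge(1-h)^{n/2}$, and conditioned on it the step has operator $U$. For any random variable $Y$, the Cauchy–Schwarz inequality applied to $\operatorname{Cov}(Y,1_{\mathcal E})$ gives

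$$
(E[Y\mid\mathcal E]-E[Y])^2\le\frac{1-q}{q}\operatorname{Var}Y\le\Lambda\operatorname{Var}Y .
$$

Taking $Y=G_{s+1}(X(s+1))$ and using (3), we get $\Lambda v_s(x)\ge(V^-)^2$. Otherwise at most $n/2$ nodes have $f_i(x)>x_i$, and the same argument with $D$ gives $\Lambda v_s(x)\ge(V^+)^2$. In both cases (4) yields

$$
\Lambda v_s(x)\ge\tfrac14\,(hWp_s(x)-N)_+^2 .
$$

For every $s$, the mean of $p_s(X(s))$ is $p=P(\tau>T+W-1)$. Jensen's inequality and (2) now give $T(hWp-N)_+^2\le\Lambda W^2N^2$, so

$$
p\le\frac{N}{hW}+\frac Nh\sqrt{\frac\Lambda T}.
$$

Choose $W=\lceil4N/h\rceil$ and $T=\lceil16N^2\Lambda/h^2\rceil$. Then $p\le1/2$. Since $\Lambda\ge h/2$, we also have $T+W-1\le t_*$. The initial state was arbitrary, so the Markov property completes the proof. □

**Theorem 3.3.** *Approximate inference in the DBN of a monotone rule network takes randomized time $(1-h)^{-n/2}$ times a polynomial in the input length and $1/\epsilon$. In the CTBN, it takes randomized time polynomial in the input length and $1/\epsilon$.*

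*Proof.* Let $j=\lceil\log_2(8/\epsilon)\rceil$, and compute an integer $t'\in[t_*,2t_*]$. By Theorem 3.2, replacing $t$ with $\min(t,jt')$ changes the answer by at most $\epsilon/8$. Because $\Lambda\le nh(1-h)^{-n/2}$, the expected number of node updates up to this time is at most

$$
2jt_*nh\le52jn^2N^2(1-h)^{-n/2}.
$$

Simulate the DBN, skipping empty steps by drawing the geometric gap to each node's next update. Abandon a run if it exceeds $8/\epsilon$ times the displayed number of updates, which has probability at most $\epsilon/8$. Polynomially many bits of precision per gap keep the total sampling error below $\epsilon/8$. The bias is then less than $\epsilon/2$, and averaging $O(1/\epsilon^2)$ runs suffices.

For the CTBN with joint intensity matrix $\mathbf A$, we have $M=\mathbf I+h\mathbf A+O(h^2)$. As $h\to0$, it follows that $M^{\lfloor t/h\rfloor}\to e^{t\mathbf A}$, while $ht_*\to13nN^2$. The CTBN is therefore fixed by time $14jnN^2$ with probability at least $1-2^{-j}$. Truncate $t$ at this value. A run then consists of a Poisson number of updates, with mean $nt$, at independent uniformly chosen nodes. We average runs as before. □

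## 4 HARDNESS AT SHRINKING TIMESTEPS

The preceding proof used only the rare event that all increases, or all decreases, stall together. We now build a network that tolerates essentially everything else. Nearly half of its nodes climb while nearly half descend, and one update in each half is enough to count a step exactly.

### 4.1 A MONOTONE CLOCK

Fix an integer $k\ge7$, and put

$$
Q=kn,\qquad L=2Q,\qquad K=Q-3n\ge4n .
$$

Define a wave $\varphi$ on the integers, with period $L$, by

$$
\varphi(u)=\min(u,K)\quad(0\le u\le Q),\qquad\varphi(u+Q)=K-\varphi(u).
$$

It equals 0 on $[-3n,0]$ and $K$ on $[Q-3n,Q]$. Between these plateaus it changes by one per step.

The clock has $2k$ groups of $m$ nodes, where $2km\le n$. A node $i$ in group $j$ has *phase* $u_i(t)=t-jn \bmod L$ and *target* $b_t(i)=\varphi(u_i(t))$. It is *rising* at time $t$ if its phase is in $[1,K-1]$, and *falling* if its phase is in $[Q+1,Q+K-1]$. Any $n$ consecutive phases include the phase of exactly one group. Hence at least $(k-4)m$ nodes are rising, and at least $(k-4)m$ are falling.

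A clock state $x$ is *valid for time $t$* if:

- every node has $x_i=b_{t-a}(i)$ for some $0\le a<n$, which may depend on $i$;
- some rising node has $x_i=b_t(i)$, and so does some falling node.

Let $C_t(x)$ be the conjunction of three conditions:

1. Every clock node has $x_i>b_t(i)-n$.
2. Every clock node with $u_i(t)\in[Q-2n,Q+K-1]$ has $x_i\ge b_t(i)$.
3. Some node rising at time $t$ has $x_i\ge b_t(i)$.

This is a circuit of the permitted form, and it depends only on $t\bmod L$.

**Lemma 4.1.** *If $x$ is valid for time $s$, then $C_t(x)$ is true exactly when $t\equiv s\pmod L$.*

*Proof.* Validity implies $|x_i-b_s(i)|<n$ for every clock node.

Suppose first that $t\equiv s$. Conditions 1 and 3 are immediate. Condition 2 holds because $\varphi$ is nonincreasing on $[Q-3n,2Q]$.

Otherwise, write $s\equiv t\pm e$ with $1\le e\le Q$. There are four cases.

*Case $s\equiv t-e$ with $e<2n$.* A node rising at time $t$ with phase $u$ has $x_i=\varphi(u-e-a)$, where $-3n\le u-e-a<u$. Thus $x_i<\varphi(u)$ for every such node, and condition 3 fails.

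*Case $s\equiv t+e$ with $e<2n$.* Take a node falling at time $s$ with $x_i=b_s(i)$. Its phase at time $t$ lies in $[Q-2n,Q+K-1]$, and $b_t(i)>b_s(i)$. Condition 2 fails.

*Case $s\equiv t-e$ with $e\ge2n$.* Take a node whose phase at time $t$ is some $u\in[K-n,K-1]$, so that $\varphi(u)\ge3n$. Its phase at time $s$ lies in $[u-Q,u-2n]$. On this interval $\varphi$ first descends and then climbs, so its maximum is at an endpoint. The endpoint values are $K-\varphi(u)\le n$ and $\varphi(u)-2n\ge n$. Hence $b_s(i)\le b_t(i)-2n$, and condition 1 fails.

*Case $s\equiv t+e$ with $e\ge2n$.* Take a node whose phase at time $t$ is some $u\in[Q+1,Q+n]$. Its phase at time $s$ lies in $[u+2n,u+Q]$. The maximum of $\varphi$ is again at an endpoint, and the endpoint values are $\varphi(u)-2n\ge n$ and $K-\varphi(u)\le n$. Condition 1 fails as before. □

### 4.2 COMPUTING WITH THE CLOCK

**Lemma 4.2.** *Fix $\delta\in(0,1/2)$ and $c>0$, and let $n$ be sufficiently large. Given a Boolean circuit $H:\{0,1\}^d\to\{0,1\}^d$ with $d\le cn$ and an input $z$, one can construct an $n$-node monotone rule network and initial state in time polynomial in $n$ and the size of $H$. The network has $K,L=O(n)$. For every $h$ and $T$, except with probability at most*

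$$
T(n+2)(1-h)^{(1/2-\delta)n}, \tag{5}
$$

*we have $\tau\ge T$, and a designated node equals the first bit of $H^S(z)$ at every time $SL\le T$.*

*Proof.* Take a constant integer $k\ge\max(7,3/\delta)$. The circuit for level $a$ of clock node $i$ is the OR of those $C_t$, $0\le t<L$, for which $b_{t+1}(i)\ge a$. By Lemma 4.1, $f_i(x)=b_{t+1}(i)$ whenever the clock is valid for time $t$.

Add two registers $Y$ and $Z$, each holding $d$ bits. The first bit forms a block by itself, and the other bits are split into blocks of length $\lfloor\log_2n\rfloor$, with a possibly shorter last block. A block with value $a$ and largest possible value $B<n$ is stored in two nodes $x,x'$ as $(a,B-a)$. The registers use $o(n)$ nodes.

On such a pair, the test for value $a$ is $[x\ge a]\wedge[x'\ge B-a]$. Each stored bit and its complement is an OR of these tests. By De Morgan's laws, each level test on the encoding of $H(Z)$ has a permitted circuit of polynomial size that is correct whenever $Z$ is properly encoded.

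Assign instructions to the register nodes according to $t\bmod L$:

- For $0\le t<n$, the nodes of $Y$ take the encoding of $H(Z)$, and $Z$ keeps its state.
- For $n\le t<2n$, the nodes of $Z$ copy those of $Y$, and $Y$ keeps its state.
- Otherwise both registers keep their states.

For a register node, let $R_{t,a}$ be the circuit testing whether its instruction at time $t$ has value at least $a$. Its rule uses $\bigvee_{t=0}^{L-1}(C_t\wedge R_{t,a})$ at level $a$.

Make $m$ as large as the total of $n$ nodes allows, and give leftover nodes the rule 0. For large $n$,

$$
(k-4)m\ge(1/2-2/k)n-o(n)\ge(1/2-\delta)n .
$$

Start the clock at $b_0$, both registers at the encoding of $z$, and leftover nodes at 0.

Call the first $T$ steps *good* if two conditions hold. First, every node is updated in every run of $n$ consecutive steps. Second, each step $t$ updates some node rising at time $t$ and some node falling at time $t$. The probability that the steps are not good is at most

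$$
T\big(n(1-h)^n+2(1-h)^{(k-4)m}\big),
$$

which is at most (5).

Suppose the steps are good. By induction on $t$, each clock node holds its target from the time of its latest update, or from time 0 if it has had none. The two conditions then make the clock valid for time $t$. By Lemma 4.1 the clock state changes at every step, so $\tau\ge T$.

In each period, $Y$ is completely overwritten with $H(Z)$ while $Z$ is unchanged, and then $Z$ is completely overwritten with $Y$. Thus $Z$ encodes $H^S(z)$ at time $SL$. Its first node is the designated node. □

This already shows, without any complexity assumption, that the exponent in Theorem 3.2 is sharp.

**Corollary 4.3.** *For each $\delta\in(0,1/2)$ and all large $n$, some $n$-node monotone rule network with $O(n)$ states per node has an initial state from which, for every $h$,*

$$
P\left(\tau\ge\left\lfloor\frac{(1-h)^{-(1/2-\delta)n}}{2(n+2)}\right\rfloor\right)\ge\frac12 .
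$$

*Proof.* Apply Lemma 4.2 to the identity circuit on one bit, with $T$ equal to the displayed integer. □

### 4.3 LOWER BOUNDS FOR INFERENCE

A *timestep schedule* is a positive rational function $h(n)$ of the number of nodes that is bounded away from 1 and computable in time polynomial in $n$. Write

$$
\sigma(n)=n\log_2\frac1{1-h(n)}=\Theta(nh(n)),
$$

so that the exponential factor in Theorem 3.3 is $2^{\sigma/2}$. A schedule is *regular* if $\sigma(n+1)/\sigma(n)\to1$. Constant schedules are regular, as is $1/\lceil 2n^\gamma\rceil$ for rational $\gamma>0$.

The randomized Strong Exponential Time Hypothesis (SETH; after Impagliazzo & Paturi, 2001) is the following statement. For each $\alpha<1$ there is a $q$ such that no bounded-error algorithm decides $q$-SAT on $v$ variables in time $O(2^{\alpha v})$.

**Theorem 4.4.** *Assume randomized SETH. Fix a regular schedule with $nh(n)/\log n\to\infty$ and a constant $0<\kappa<1/2$. No randomized algorithm performs approximate inference in the DBNs of monotone rule networks in time $(1-h)^{-\kappa n}$ times a polynomial in the input length. This holds even with $O(n)$ states per node.*

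*Proof.* Write $\kappa=1/2-3\delta$. Given a $q$-SAT formula on $v$ variables, find the least $n$ with $(1/2-2\delta)\sigma(n)\ge v$. Regularity gives

$$
\sigma(n)=(1+o(1))\frac{v}{1/2-2\delta}.
$$

Since $\log n=o(\sigma(n))$, we have $n=2^{o(v)}$. Since $\sigma(n)=O(n)$, we also have $v=O(n)$.

Let $H$ act on a flag bit followed by a $v$-bit counter. It sets the flag if the counter satisfies the formula, otherwise leaves the flag unchanged, and then increments the counter. Starting from all zeros, the flag is set after $2^v$ iterations exactly when the formula is satisfiable.

Apply Lemma 4.2 with $T=2^vL$. The error probability is at most

$$
2^vL(n+2)\,2^{-(1/2-\delta)\sigma}\le L(n+2)\,2^{-\delta\sigma}=o(1).
$$

An estimate within $1/3$ of the designated node's marginal therefore decides satisfiability. The instance is built in time $2^{o(v)}$. The proposed algorithm would solve it in time

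$$
2^{\frac{1/2-3\delta}{1/2-2\delta}v+o(v)}.
$$

The leading coefficient is less than 1 and does not depend on $q$, which contradicts SETH. □

**Theorem 4.5.** *Fix $0\le\gamma<1$ and a schedule with $h(n)\ge n^{-\gamma}$ for all large $n$. Approximate inference in the DBNs of monotone rule networks is PSPACE-hard, even with $O(n)$ states per node.*

*Proof.* Take an instance of Theorem 2.2(a). Choose $n$ polynomial in $d$ with $n^{1-\gamma}\ge8d$, so that $\sigma(n)\ge nh(n)\ge8d$. Apply Lemma 4.2 with $\delta=1/4$ and $T=2^dL$. The error probability is at most $L(n+2)2^{-d}=o(1)$, so the designated node's marginal decides the instance. □

## 5 HARDNESS WITH BINARY NODES AND TABLES

The clock above has many states and many parents per node. Neither is needed when the timestep is fixed. Following von Neumann (1956), we represent each signal by a block of nodes. The fraction of ones in a block evolves almost deterministically, so it crosses a threshold after a predictable whole number of steps. This prevents timing errors from accumulating.

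We use the expanders of Gabber and Galil (1981; see Hoory, Linial, & Wigderson, 2006). For each perfect square $m$, there is an explicit 8-regular multigraph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<8$. Taking powers gives, for any fixed $\lambda>0$, graphs of constant degree whose normalized nontrivial eigenvalues have absolute value at most $\lambda$.

**Theorem 5.1.** *For each fixed rational $h\in(0,1)$, approximate inference in the DBNs of monotone rule networks is PSPACE-hard, even when the nodes are binary, the rules are given as tables, and the in-degree is bounded by a constant depending only on $h$.*

*Proof.* Take an instance $(\Gamma,z,S)$ of Theorem 2.2(b), and write $z(s)=\Gamma^s(z)$.

*Constants.* Put $\rho=1-h$. Choose a rational $\theta$ with $0<\theta<\min(h,1/6)$ that is not a power of $\rho$. Then $\rho<1-\theta<1$. The distance $\eta$ between the sets $\{\theta,1-\theta\}$ and $\{\rho^j:j\ge0\}$ therefore satisfies $0<\eta\le\theta$. Let $r$ be the least integer with $\rho^r<\theta$. Choose $\ell\ge r$ with $\rho^\ell\le\eta/2$, and put $R=\ell(r+1)$.

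*An ideal block.* Let $y(t)$ be a binary signal that is constant for $t<0$ and whose changes are at least $\ell$ steps apart. Define its *response* by $p(t)=y(-1)$ for $t\le0$ and

$$
p(t+1)=\rho\,p(t)+h\,y(t).
$$

If $y$ changes to $b$ at time $t_0$, then $p(t_0)$ is within $\rho^\ell\le\eta/2$ of $1-b$. Up to the time of the next change, $p(t_0+j)$ is thus within $\eta/2$ of $\rho^j$ if $b=0$, and of $1-\rho^j$ if $b=1$. Three facts follow.

- The response is always at least $\eta/2$ away from both $\theta$ and $1-\theta$.
- The signal $[p>\theta]$ is $y$ with each rise delayed by 1 and each fall by $r$.
- The signal $[p>1-\theta]$ is $y$ with each rise delayed by $r$ and each fall by 1.

*The ideal computation.* For each coordinate $v$, let $y_{v,1}(t)=z_v(\lfloor t/R\rfloor+1)$ for $t\ge0$, and $y_{v,1}(t)=z_v(0)$ for $t<0$. For $j=1,\dots,2\ell$, let $p_{v,j}$ be the response to $y_{v,j}$ and set

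$$
y_{v,j+1}=[p_{v,j}>\theta_j],
$$

where $\theta_j=\theta$ for odd $j$ and $\theta_j=1-\theta$ for even $j$.

After an odd stage, changes are at least $R-r+1\ge\ell$ steps apart. The following even stage restores the original signal, delayed by $r+1$. The $2\ell$ stages therefore delay it by exactly $R$. For $t\ge0$ this gives $y_{v,2\ell+1}(t)=z_v(\lfloor t/R\rfloor)$, and hence

$$
y_{v,1}(t)=\Gamma_v\big(y_{1,2\ell+1}(t),\dots,y_{d,2\ell+1}(t)\big). \tag{6}
$$

*The network.* Put $\xi=h\eta/12$. Choose $\lambda$ with $4\lambda^2/\eta^2\le\xi$, and take a corresponding expander of constant degree $\Delta$ on $m$ vertices. For each $v$ and $1\le j\le2\ell$, create a block $(v,j)$ of $m$ binary nodes indexed by the vertices. All its nodes start at $z_v(0)$.

Vertex $u$ *reads* block $(v,j)$ by testing whether more than a fraction $\theta_j$ of its neighbors, counted with multiplicity, are 1 in that block. The rule of node $u$ in block $(v,j+1)$ is its reading of block $(v,j)$. The rule of node $u$ in block $(v,1)$ applies $\Gamma_v$ to its readings of the last blocks of the two inputs of $\Gamma_v$. These rules are increasing and have at most $2\Delta$ parents.

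*Tracking the ideal computation.* Let $\hat p_{v,j}(t)$ be the fraction of ones in block $(v,j)$. Suppose that

$$
|\hat p_{v,j}(t)-p_{v,j}(t)|\le\eta/4\quad\text{for all }v,j, \tag{7}
$$

as is true at $t=0$. Then each $\hat p_{v,j}(t)$ lies on the same side of $\theta_j$ as $p_{v,j}(t)$, at distance at least $\eta/4$.

By the eigenvalue bound, the mean squared difference between a neighborhood's fraction of ones and the block's fraction is at most $\lambda^2/4$. Hence at most a fraction $4\lambda^2/\eta^2\le\xi$ of the readings differ from $y_{v,j+1}(t)$. Using (6) for the first blocks, at most a fraction $2\xi$ of the rules in any block $(v,j)$ differ from $y_{v,j}(t)$.

The conditional mean of $\hat p_{v,j}(t+1)$ is therefore within $2\xi$ of $\rho\,\hat p_{v,j}(t)+h\,y_{v,j}(t)$. By Hoeffding's inequality, $\hat p_{v,j}(t+1)$ is within $\xi$ of its conditional mean, except with probability $2e^{-2\xi^2m}$. The new error is then at most $\rho\eta/4+3\xi=\eta/4$, which restores (7).

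A union bound shows that (7) holds through time $SR$, except with probability $4\ell dSR\,e^{-2\xi^2m}$. Some perfect square $m=O(\log(2dS))$ makes this at most $\eta/4$, so the network has polynomial size.

*Reading the answer.* The signal $y_{1,1}$ equals $z_1(S)$ during the $R$ steps before time $SR$. Hence $|p_{1,1}(SR)-z_1(S)|\le\eta/2$, and

$$
\big|E[\hat p_{1,1}(SR)]-z_1(S)\big|\le\eta<1/6 .
$$

This expectation is the average of the marginals of the $m$ nodes in block $(1,1)$. Estimating each within $1/3$, averaging, and rounding gives $z_1(S)$. □

## 6 CONCLUSION

The limit from DBNs to CTBNs need not preserve the hardness of inference. For monotone rule networks without later evidence, every fixed rational timestep gives a PSPACE-hard approximation problem, while the limit has a randomized polynomial-time algorithm. In between, the cost is at most $(1-h)^{-n/2}$ times a polynomial. Under randomized SETH this exponent is optimal for regular schedules with $nh/\log n\to\infty$, which places the boundary of tractability at timesteps of order $\log n/n$.

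The matching lower bound uses circuit rules and $O(n)$ states per node. For binary nodes with explicit tables, we have shown tractability at $h=O(\log n/n)$ and hardness at constant $h$. The location of the boundary between these two remains open.
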